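\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{center}
\LARGE The Limit of Malliavin's Canonical Diffusion\\ and of its Conformal Welding
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}{\small {\bf Abstract.}
We study Malliavin's canonical diffusion $h_t$ on the homeomorphisms of the circle as $t\to\infty$. Its Liouville current, multiplied by $\e^{-t}$, is a martingale and converges almost surely, in the vague topology, to a measured lamination. The support is a M\"obius-invariant random ideal triangulation of the hyperbolic plane. It joins two given arcs with probability $6/\pi^2$ times the Rogers dilogarithm of their cross-ratio. Next we prove an exact identity for the area enclosed by the welding curve. As a consequence, the exterior Riemann mappings converge in the Dirichlet norm to a univalent function omitting a set of area zero, and their Grunsky operators converge strongly to a unitary operator. Finally, for each fixed time we find the critical H\"older exponent and the multifractal spectrum of $h_t$.}
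\end{quote}

{\renewcommand{\thefootnote}{}
\footnotetext{2020 \textit{Mathematics Subject Classification}. Primary 58J65; Secondary 30C55, 30F60, 60H10.}
\footnotetext{\textit{Key words and phrases}. Canonical diffusion, conformal welding, Grunsky operator, measured lamination, dilogarithm, modulus of continuity.}}

\section{Introduction}

Conformal welding associates a Jordan curve, and hence a pair of univalent functions, to a diffeomorphism of the circle. Through the Grunsky matrix, Kirillov and Yuriev~\cite{KY} placed these functions in an infinite-dimensional Grassmannian. Amaba and Friedrich~\cite{AF} estimated the modulus of continuity of the curve traced in this Grassmannian by a controlled Loewner-Kufarev equation, for small driving functions of bounded variation. They named the description of the welding of Malliavin's canonical diffusion as a task for the future.

The canonical diffusion $h_t$ is the Brownian motion of the Weil-Petersson metric. It was constructed by Malliavin~\cite{Ma} and Fang~\cite{Fa}, and Airault and Ren~\cite{AR} proved that $h_t$ is H\"older continuous, with an exponent that decays in time. Airault, Malliavin and Thalmaier~\cite{AMT04,AMT10} solved its welding problem at finite times and found that the welding gives rise to conformal martingales. Recently Cai~\cite{Cai} constructed a version with drift which is ergodic for the SLE welding measure. To our knowledge, the behaviour of the canonical diffusion itself as $t\to\infty$ has not been described.

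A finite-dimensional Teichm\"uller space has two classical boundaries. Thurston's consists of measured laminations, and Bers' consists of univalent functions. Kaimanovich and Masur~\cite{KM} proved that non-elementary random walks on the mapping class group converge to the former. In the present setting there is neither a compact space of projective laminations nor a discrete group. We show that $h_t$ nevertheless has a limit of each kind. The proofs rest on three exact identities.
\begin{itemize}
\item[(a)] If $\chi_t\in(0,1)$ is the cross-ratio of four points moved by $h_t$, then $\e^{-t}\log\chi_t$ is a martingale.
\item[(b)] The Rogers dilogarithm of $\chi_t$ is a martingale.
\item[(c)] The area $\pi a_t$ enclosed by the normalised welding curve satisfies
$$\frac{\dd}{\dd t}\,\E[a_t]=-\frac12\,\E[a_t^2].$$
\end{itemize}
The first two produce a random ideal triangulation with a transverse measure (Theorem~\ref{thm:lam}). The third shows that the interior of the curve collapses, and that the corresponding point of the Grassmannian converges strongly to the graph of a unitary operator (Theorem~\ref{thm:weld}).

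We also determine the critical H\"older exponent of $h_t$ and its multifractal spectrum (Theorem~\ref{thm:hol}). The H\"older bound itself is of the kind obtained in \cite{AR,AMT04}, and we claim no novelty for it. What is new there is its optimality, together with the spectrum.

We borrow several ideas. The approach to Thurston's boundary through Liouville currents is due to Bonahon~\cite{Bo}, cf.~\cite{BoSa} for the universal Teichm\"uller space. M\"obius-invariant random triangulations were studied by Curien and Werner~\cite{CW}, who characterised the one with a spatial Markov property; we claim no such property for ours. The dilogarithm appears alongside the Liouville measure in the work of Bridgeman~\cite{Br}. Identity (c) uses a form of the mass transport principle, cf.~\cite{BeSc}. The spectrum is obtained by the truncated second moment method, as in~\cite{Ber}.

Two questions remain open. We do not prove that the limiting univalent function is continuous up to the circle, nor that it is determined by the limiting lamination.

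The paper is organised as follows. Section~\ref{sec:def} contains the definitions and the main results, and Section~\ref{sec:aux} the auxiliary estimates. The three theorems are proved in Sections~\ref{sec:lam}, \ref{sec:weld} and~\ref{sec:hol}. The construction of the welding, in the form we need, is placed in Appendix~\ref{app}.

\section{The Canonical Diffusion and its Welding}\label{sec:def}

Let $\D$ be the unit disc and $\D^*$ its exterior. We identify $S^1$ with $\mathbb{R}/2\pi\mathbb{Z}$ and put $d(x,y):=|\e^{ix}-\e^{iy}|$. Let $\cH$ be the group of orientation-preserving homeomorphisms of $S^1$, and $G\subset\cH$ the M\"obius group of $\D$.

The {\it canonical diffusion} is the solution to
\begin{equation}\label{sde}
\dd h_t(x)=\sum_{n\geqslant2}\sqrt{\frac{2}{n^3-n}}
\big\{\cos(nh_t(x))\,\dd B^n_t+\sin(nh_t(x))\,\dd\widetilde B^n_t\big\},
\qquad h_0(x)=x,
\end{equation}
where $B^n,\widetilde B^n$ are independent Brownian motions with filtration $(\cF_t)$. The factor $2$ only fixes the unit of time.

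We use the following standard facts \cite{Ma,Fa,AR}. Equation (\ref{sde}) has a unique strong solution, which is a continuous path in $\cH$. It is the limit in probability, uniformly on $[0,T]\times S^1$, of the smooth flows $h^N$ obtained by keeping the terms with $n\leqslant N$. We have $h_{t+s}=\widetilde h_s\circ h_t$, where $\widetilde h$ is a copy of $h$ independent of $\cF_t$. Finally, $h_t^{-1}$ has the law of $h_t$ for each $t$, as one sees for $h^N$ by reversing time.

Let $\cG$ be the space of hyperbolic geodesics of $\D$, i.e.\ of unordered pairs of distinct points of $S^1$. Four points $x_1,\dots,x_4$ in cyclic order define two {\it boxes} in $\cG$ and a cross-ratio:
$$
Q:=[x_1,x_2]\times[x_3,x_4],\qquad Q^\perp:=[x_2,x_3]\times[x_4,x_1],\qquad
\chi(Q):=\frac{d(x_1,x_2)\,d(x_3,x_4)}{d(x_1,x_3)\,d(x_2,x_4)}.
$$
By Ptolemy's theorem, $\chi(Q)+\chi(Q^\perp)=1$. The Liouville measure $\cL:=d(x,y)^{-2}\dd x\,\dd y$ on $\cG$ is $G$-invariant, and
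\begin{equation}\label{box}
\cL(Q)=-\log(1-\chi(Q)),\qquad \cL(Q^\perp)=-\log\chi(Q).
\end{equation}

\begin{Def}
The {\it Liouville current} of $h_t$ is $\cL_t:=h_t^*\cL$, so that $\cL_t(Q)=\cL(h_tQ)$. A {\it lamination} is a closed subset of $\cG$ whose elements, called {\it leaves}, do not cross each other. Its {\it gaps} are the components of the complement in $\D$ of the union of its leaves.
\end{Def}

Recall that the Rogers dilogarithm
$$
R(\chi):=-\frac12\int_0^\chi\Big(\frac{\log(1-s)}{s}+\frac{\log s}{1-s}\Big)\dd s
$$
increases from $R(0)=0$ to $R(1)=\pi^2/6$. Our first result is the following.

\begin{Thm}\label{thm:lam}
\begin{itemize}
\item[(i)] Almost surely, $\e^{-t}\cL_t$ converges vaguely as $t\to\infty$ to a Radon measure $\Lambda$ on $\cG$. The law of $\Lambda$ is $G$-invariant, and $\E[\Lambda\mid\cF_t]=\e^{-t}\cL_t$.
\item[(ii)] Almost surely, $\Lambda$ has no atoms and its support $\cT$ is a lamination. Every gap of $\cT$ is an ideal triangle, and no two gaps share a side. The set $\cT\subset\cG$ has Hausdorff dimension zero, so the triangles cover almost all of $\D$.
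\item[(iii)] For every box $Q$,
$$\Pb(\cT\cap Q\neq\varnothing)=\frac{6}{\pi^2}R(\chi(Q)).$$
\item[(iv)] The law of $\cT$ is the only $G$-invariant law on non-empty laminations which is preserved, for every $t$, under pull-back by an independent copy of $h_t$.
\end{itemize}
\end{Thm}

A {\it welding} of $h\in\cH$ is a pair of conformal mappings $f:\D^*\to D^*$ and $g:\D\to D$ onto the two sides of a Jordan curve, such that
$$
f(z)=z+\sum_{n\geqslant1}b_nz^{-n}\qquad\text{and}\qquad f=g\circ h\ \text{ on } S^1 .
$$
The conformal radius of $D$ is given by $r(g(z)):=(1-|z|^2)|g'(z)|$. The next statement is in substance due to Airault, Malliavin and Thalmaier~\cite{AMT10}. We prove it in Appendix~\ref{app}.

\begin{Prop}\label{prop:weld}
Almost surely, every $h_t$ has a unique welding $(f_t,g_t)$, and the curve $\partial D_t$ has area zero. For $|z|>1$, the process $f_t(z)$ is a bounded continuous martingale, and
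\begin{equation}\label{isometry}
\E|f_t'(z)-1|^2=\frac1{2\pi}\,\E\int_0^t|f_s'(z)|^2\int_{D_s}\frac{r_s(\zeta)^2}{|f_s(z)-\zeta|^4}\,\dd^2\zeta\,\dd s .
\end{equation}
\end{Prop}

Let $a_t$ be the zeroth harmonic moment of $D_t$. By the area theorem,
$$a_t:=\frac1\pi\int_{D_t}\dd^2\zeta=1-\sum_{n\geqslant1}n|b_n(t)|^2 .$$
Define the Grunsky coefficients by $\log\frac{f_t(z)-f_t(w)}{z-w}=-\sum b_{mn}(t)z^{-m}w^{-n}$. The Grunsky operator $Z_t:=(\sqrt{mn}\,b_{mn}(t))_{m,n\geqslant1}$ is a contraction of $\ell_2$. As in \cite{AF}, we represent the point of the Grassmannian by the orthogonal projection $\mathcal{P}_t$ of $\ell_2\oplus\ell_2\cong H^{1/2}(S^1)/\mathbb{C}$ onto the graph of $Z_t$.

\begin{Thm}\label{thm:weld}
\begin{itemize}
\item[(i)] For every $t\geqslant0$,
$$\E[a_t]=1-\frac12\int_0^t\E[a_s^2]\,\dd s\leqslant\frac{2}{2+t}.$$
\item[(ii)] Almost surely, there is a univalent function $f_\infty(z)=z+O(1/z)$ on $\D^*$ such that $\int_{\D^*}|f_t'-f_\infty'|^2\,\dd^2z\to0$. The complement of its image has area zero, and its Grunsky operator $Z_\infty$ is unitary. In the strong operator topology,
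$$Z_t\to Z_\infty\qquad\text{and}\qquad
\mathcal{P}_t\to\frac12\begin{pmatrix}1&Z_\infty^*\\ Z_\infty&1\end{pmatrix}.$$
\item[(iii)] The curves are pinched along the leaves of $\cT$, in the sense that
$$\E\int_{\cG}|f_t(\e^{ix})-f_t(\e^{iy})|^2\,\Lambda(\dd x\,\dd y)=2\pi^2\,\e^{-t}\,\E[a_t].$$
\end{itemize}
\end{Thm}

For the last result, fix $t>0$ and put
$$
\alpha_\pm:=\big(\e^{t/2}\pm\sqrt{\e^t-1}\big)^2,\qquad
J(\alpha):=\frac{(\sqrt\alpha-\e^{t/2})^2}{\e^t-1}.
$$
Then $J(\alpha_\pm)=1$ and $\alpha_-\alpha_+=1$. Let
$$
E_\alpha:=\Big\{x\in S^1:\ \lim_{y\to x}\frac{\log d(h_t(x),h_t(y))}{\log d(x,y)}=\alpha\Big\}.
$$

\begin{Thm}\label{thm:hol}
Let $t>0$ be fixed.
\begin{itemize}
\item[(i)] Almost surely, each of $h_t$ and $h_t^{-1}$ is H\"older continuous of every order less than $\alpha_-$, and of no order greater than $\alpha_-$.
\item[(ii)] For each $\alpha\in(\alpha_-,\alpha_+)$, almost surely $\dim_{\mathrm H}E_\alpha=1-J(\alpha)$.
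\end{itemize}
\end{Thm}

\section{Auxiliary Estimates Along the Canonical Diffusion}\label{sec:aux}

\subsection{The motion of two points}

Put $L(x,y):=\frac34-\log d(x,y)$, which is positive since $\log2<\frac34$. For $|z|=1$, $z\neq1$, partial fractions give
$$
\sum_{n\geqslant2}\frac{2z^n}{n^3-n}=(2-z-z^{-1})\log(1-z)-1+\frac32z .
$$
Taking real parts, we find that the covariance of the noise in (\ref{sde}) is
\begin{equation}\label{cov}
\Gamma(x-y):=\sum_{n\geqslant2}\frac{2\cos n(x-y)}{n^3-n}=\frac12-d(x,y)^2L(x,y).
\end{equation}
In particular, $\Gamma$ is of class $C^1$.

\begin{Prop}\label{prop:two}
For $x\neq y$, the process $\e^{-t}L(h_t(x),h_t(y))$ is a martingale bounded in $L^2$. The same holds for $\e^{-t}\cL_t(Q)$, for every box $Q$.
\end{Prop}

\begin{proof}
Write $d$ and $L$ as functions of $\delta=h_t(y)-h_t(x)\in(0,2\pi)$. Then $L'=-\frac12\cot\frac\delta2$ and $L''=d^{-2}$. By (\ref{cov}), $\delta$ is a martingale with $\dd\langle\delta\rangle=2d^2L\,\dd t$. It\^o's formula shows that $L$ has drift $L$, and that $\dd\langle L\rangle=2L\cos^2\frac\delta2\,\dd t$.

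Thus $\e^{-t}L_t$ is a positive local martingale, and $\E L_t\leqslant\e^tL_0$. Its total quadratic variation has mean at most $\int_0^\infty2\e^{-t}L_0\,\dd t$, which proves the first claim. The second follows from
$$\cL(Q)=L(x_2,x_3)+L(x_1,x_4)-L(x_1,x_3)-L(x_2,x_4).\qedhere$$
\end{proof}

\subsection{M\"obius invariance}

The coset $Gh$ is determined by the cross-ratios of the values of $h$ on a countable dense set. Part (i) below expresses the homogeneity of the Weil-Petersson metric.

\begin{Prop}\label{prop:inv}
\begin{itemize}
\item[(i)] For $m\in G$, the processes $(Gh_t)_{t\geqslant0}$ and $(Gh_tm)_{t\geqslant0}$ have the same law.
\item[(ii)] If $A\subset\cH$ is a Borel or analytic set with $GAG=A$, then $\Pb(h_t\in A)\in\{0,1\}$.
\end{itemize}
\end{Prop}

\begin{proof}
(i) Consider $k\geqslant4$ points $x_1,\dots,x_k$ in cyclic order. The functions $\cL([x_1,x_2]\times[x_3,x_j])$, $4\leqslant j\leqslant k$, are smooth co-ordinates on the space of such configurations modulo $G$. By Proposition~\ref{prop:two}, each co-ordinate has drift equal to itself.

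Let $\xi,\eta$ be the gradients of two co-ordinates, and $d_{ij}:=d(x_i,x_j)$. By $G$-invariance, $\sum_i\xi_i\phi(x_i)=0$ for $\phi\in\operatorname{span}\{1,\cos,\sin\}$, and likewise for $\eta$. The function $d(x,y)^2$ belongs to this span in each variable. Hence the covariation rate of the two co-ordinates is
$$
\sum_{i,j}\xi_i\eta_j\Gamma(x_i-x_j)=\sum_{i\neq j}\xi_i\eta_j\,d_{ij}^2\log d_{ij}.
$$
If we apply $m\in G$ to the points, then $\xi_i\eta_jd_{ij}^2$ is unchanged, while $\log d_{ij}$ increases by $\frac12\log m'(x_i)+\frac12\log m'(x_j)$. These extra terms sum to zero for the same reason.

So the co-ordinates solve an autonomous martingale problem with smooth coefficients, which has a unique solution. The configurations $(x_i)$ and $(mx_i)$ give it the same initial value.

(ii) Choose $m_j\in G$ such that $m_jx_1,\dots,m_jx_k$ all tend to one point $x_0$. Let $U_s$ and $U^j_s$ be the co-ordinate processes of $(h_s(x_i))_i$ and $(h_s(m_jx_i))_i$.

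The covariation rate of a component of $U$ with a component of $U^j$ is the derivative of the latter along the $C^1$ vector field $\phi=\sum_i\xi_i\Gamma(h_s(x_i)-\cdot\,)$. It is therefore a sum of four terms
$$\pm\tfrac12\cot\tfrac{y-y'}2\,\big(\phi(y)-\phi(y')\big),$$
two of each sign, where $y,y'$ are among the points $h_s(m_jx_i)$. Each term tends to $\pm\phi'(h_s(x_0))$. So the covariation rate tends to zero, uniformly in $s\leqslant t$, almost surely.

By (i), the pairs $(U,U^j)$ are tight. Every limit point solves the martingale problem for two independent copies of $U$. Hence $\E[F(h_t)F(h_tm_j)]\to(\E F(h_t))^2$ for every bounded continuous function $F$ of the co-ordinates. Approximating $\mathbf 1_A$ in $L^2$ by such functions, and using (i), we get $\Pb(h_t\in A)=\Pb(h_t\in A)^2$.
\end{proof}

Let $\dd m$ be the Haar measure of the unimodular group $G$, normalised so that its image under $m\mapsto m^{-1}(0)$ is $\pi^{-1}(1-|z|^2)^{-2}\dd^2z$.

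\begin{Cor}[Mass transport]\label{cor:mtp}
For every Borel function $\Psi\geqslant0$ on $\cH$,
$$\E\int_G\Psi(mh_t)\,\dd m=\E\int_G\Psi(h_tm)\,\dd m .$$
\end{Cor}

\begin{proof}
The two sides define measures $\mu_1,\mu_2$ on $\cH$. They are exchanged by $h\mapsto h^{-1}$, because $h_t^{-1}$ has the law of $h_t$. Since $G$ acts simply transitively on positively ordered triples, $\cH\cong G\times(G\backslash\cH)$, and $\mu_1$ is the product of the Haar measure with the law of $Gh_t$. So $\mu_1$ is $\sigma$-finite and, by Proposition~\ref{prop:inv}--(i), invariant under $G$ on both sides. The same then holds for $\mu_2$.

By this invariance, each of the conditions $\mu_1(A)=0$ and $\mu_2(A)=0$ is equivalent to $\E\iint\mathbf 1_A(mh_tm')\,\dd m\,\dd m'=0$. Thus $\dd\mu_1/\dd\mu_2$ exists and is essentially invariant under $G\times G$. It has a strictly invariant Borel version \cite[Appendix~B]{Zi}, which by Proposition~\ref{prop:inv}--(ii) equals a constant $c$ almost everywhere. Inversion turns $\mu_1=c\mu_2$ into $\mu_2=c\mu_1$, so $c=1$.
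\end{proof}

\subsection{Lengths of arcs}

For a closed arc $I$ put $\ell_I(s):=\log(2\pi/|h_s(I)|)\geqslant0$, and let $M_I$ be its martingale part. Since $|h_s(I)|$ is a martingale, $\dd\ell_I=\dd M_I+\frac12\dd\langle M_I\rangle$. Below, $O(1)$ denotes a process bounded by a deterministic constant which does not depend on the arcs.

\begin{Prop}\label{prop:arcs}
Let $I,I'$ be subarcs of an arc $K$ such that $I\cup I'$ contains both endpoints of $K$. If $I=K$, or as long as $|h_s(K)|\leqslant\pi$, we have
$$\dd\langle M_I,M_{I'}\rangle=(2\ell_K+O(1))\,\dd s.$$
\end{Prop}

\begin{proof}
The covariation rate is the average over $h_s(I)\times h_s(I')$ of
$$-\Gamma''(x-y)=\sum_{n\geqslant2}\frac{2n\cos n(x-y)}{n^2-1}=-2\log d(x,y)+O(1).$$
As $d(x,y)\leqslant|h_s(K)|$, this average is at least $2\ell_K+O(1)$. If one of the two image arcs has length at least $|h_s(K)|/3$, averaging over that arc first gives the opposite bound. Otherwise $|h_s(K)|\leqslant\pi$ and the two image arcs are at least $|h_s(K)|/3$ apart, which gives it too.
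\end{proof}

Now fix $t>0$ and $\alpha>0$; constants may depend on both. Define $p_0\in\mathbb{R}$ by requiring that $\rho(s):=p_0+(1-p_0)\e^s$ satisfies $\rho(t)=\sqrt{\alpha\e^t}$. Then $\rho>0$ on $[0,t]$, and $p_0$ has the sign of $\e^t-\alpha$. The functions $p:=p_0/\rho$ and $\beta(s):=\e^{-s}\rho(s)^2$ satisfy
\begin{equation}\label{ode}
\begin{gathered}
\dot p=p^2-p,\qquad \dot\beta=(1-2p)\beta,\\
\beta(0)=1,\qquad\beta(t)=\alpha,\qquad p_0-\alpha p(t)=J(\alpha).
\end{gathered}
\end{equation}
The equation for $p$ is the one which governs the Laplace transform of Feller's branching diffusion.

\begin{Prop}\label{prop:exp}
Let $S$ be a continuous semimartingale with martingale part $M$ and deterministic $S_0$. Suppose that, up to a stopping time $\tau$,
$$\dd S=\dd M+(S+O(1))\,\dd s,\qquad\dd\langle M\rangle=(2S+O(1))\,\dd s.$$
Then for $s\leqslant t\wedge\tau$,
$$
\exp\Big(-\int_0^sp\,\dd M-\frac12\int_0^sp^2\,\dd\langle M\rangle\Big)=\exp\big(p_0S_0-p(s)S_s+O(1)\big).
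$$
In particular, $\E[\e^{-p(t)S_t};\tau\geqslant t]\leqslant C\e^{-p_0S_0}$.
\end{Prop}

\begin{proof}
By (\ref{ode}),
$$\dd(pS)=p\,\dd M+(p^2S+O(1))\,\dd s=p\,\dd M+\tfrac12p^2\,\dd\langle M\rangle+O(1)\,\dd s.$$
The last claim holds because a stochastic exponential is a supermartingale.
\end{proof}

By Proposition~\ref{prop:arcs}, this applies to $S=\ell_I$ with $\tau=\infty$.

\section{Proof of Theorem~\ref{thm:lam}}\label{sec:lam}

\noindent\underline{{\it Convergence.}}
A function $\phi\in C_c(\cG)$ is a uniform limit of linear combinations of indicators of half-open boxes, all inside a fixed compact set. So by Proposition~\ref{prop:two}, $\e^{-t}\cL_t(\phi)$ is a martingale bounded in $L^2$. Using countably many $\phi$, we obtain the almost sure vague limit $\Lambda$ and the formula for $\E[\Lambda\mid\cF_t]$. The measure $\cL_t$ depends only on $Gh_t$, so the law of $\Lambda$ is $G$-invariant by Proposition~\ref{prop:inv}. This proves (i).

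For a fixed box $Q$ we have $\E\Lambda(\partial Q)=\cL(\partial Q)=0$. Hence $\Lambda(Q)=\lim\e^{-t}\cL_t(Q)$ almost surely. The flow property gives
\begin{equation}\label{fix}
\Lambda=\e^{-t}\,h_t^*\widetilde\Lambda,
\end{equation}
where $\widetilde\Lambda$ is a copy of $\Lambda$ independent of $\cF_t$.

\medskip\noindent\underline{{\it The cross-ratio.}}
Fix $Q$ and let $\chi_t:=\chi(h_tQ)$. Denote its drift by $A_1$ and its quadratic variation rate by $2A_2$. Put $u(\chi):=-\log(1-\chi)$ and $v(\chi):=-\log\chi$. By (\ref{box}) and Proposition~\ref{prop:two},
\begin{equation}\label{eig}
A_2u''+A_1u'=u,\qquad A_2v''+A_1v'=v .
\end{equation}
Solving this linear system gives
$$A_2=\chi(1-\chi)\{\chi v+(1-\chi)u\},\qquad A_1=(1-\chi)^2u-\chi^2v .$$
Now $2R'=vu'-uv'$ is the Wronskian of $u$ and $v$. So (\ref{eig}) yields
$$2(A_2R''+A_1R')=vu-uv=0,$$
and $R(\chi_t)$ is a bounded martingale. It converges and has finite quadratic variation. Since $A_2(R')^2$ is continuous and positive on $(0,1)$, the limit $\chi_\infty$ belongs to $\{0,1\}$. Therefore
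\begin{equation}\label{exit}
\Pb(\chi_\infty=1)=\frac6{\pi^2}R(\chi(Q)).
\end{equation}

If $\chi_\infty=0$, then $\Lambda(Q)=0$. For the converse, note that $\chi v\leqslant1-\chi$ and $\chi\leqslant u$. The quadratic variation rate of $u_t:=\cL_t(Q)$ is thus
$$2\chi u+\frac{2\chi^2v}{1-\chi}\leqslant4u .$$
Given $\cF_t$, the variable $\e^t\Lambda(Q)$ has mean $u_t$ and variance at most $\int_0^\infty4\e^{-s}u_t\,\dd s=4u_t$. Chebyshev's inequality gives $\Pb(\Lambda(Q)=0\mid\cF_t)\leqslant4/u_t$, which tends to zero on $\{\chi_\infty=1\}$. By L\'evy's zero-one law, $\Lambda(Q)>0$ almost surely on this event. Applying the same argument to $Q^\perp$, we conclude that almost surely
\begin{equation}\label{dich}
\Lambda(Q)>0\iff\chi_\infty=1\iff\Lambda(Q^\perp)=0 .
\end{equation}

\medskip\noindent\underline{{\it The triangulation.}}
Almost surely, (\ref{dich}) holds for all boxes with rational corners. Two crossing geodesics lie in the interiors of $Q$ and $Q^\perp$ for one such box. They cannot both belong to $\cT$, so $\cT$ is a lamination.

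A leaf in the interior of $Q^\perp$ crosses every element of $Q$. Hence, for a fixed $Q$, almost surely $\cT$ meets $Q$ if and only if $\chi_\infty=1$. Together with (\ref{exit}), this proves (iii).

A gap of a lamination is the interior of the convex hull of its ideal boundary points. Suppose that a gap has four of these. The two diagonals joining them then lie in the gap. Choose rational points $x_1,\dots,x_4$ alternating with the four ideal points. Every element of $Q\cup Q^\perp$ crosses one of the diagonals, so $\Lambda(Q)=\Lambda(Q^\perp)=0$. This contradicts (\ref{dich}), and so every gap is an ideal triangle.

Cut a fixed box into $k^2$ boxes with sides $O(1/k)$. Each has cross-ratio $O(k^{-2})$, and $R(\chi)=O(\chi\log(1/\chi))$ as $\chi\to0$. By (iii), the expected number of them which meet $\cT$ is $O(\log k)$. The Borel-Cantelli lemma along $k=2^j$ shows that $\cT$ has dimension zero. The union of its leaves thus has dimension one, and in particular area zero.

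\medskip\noindent\underline{{\it Absence of atoms.}}
For $w>0$, let $\Lambda^w$ be the part of $\Lambda$ carried by atoms of mass greater than $w$. The measure $\E\Lambda^w$ is $G$-invariant and at most $\cL$, so it equals $c(w)\cL$ for a constant $c(w)$. By (\ref{fix}),
$$c(\e^{-t}w)\,\cL=\e^{-t}\,\E[h_t^*\widetilde\Lambda^w]=c(w)\,\e^{-t}\,\E\cL_t=c(w)\,\cL .$$
Thus $c$ is constant. By dominated convergence $c(w)\to0$ as $w\to\infty$, so $c=0$. A side shared by two triangles would be an isolated point of $\cT$, and hence an atom. This completes (ii).

\medskip\noindent\underline{{\it Uniqueness.}}
The law of $\cT$ has the property in (iv) by (\ref{fix}). Let $\cT'$ be a non-empty random lamination with $G$-invariant law, independent of $h$.

We claim that a fixed geodesic $\gamma$ is almost surely crossed by a leaf of $\cT'$. The contrary event is invariant under the translations along $\gamma$. In a unitary representation of $G$, a vector fixed by these translations is fixed by $G$ (Moore's theorem, \cite[Chapter~2]{Zi}). So almost surely on this event, no geodesic from a countable dense family is crossed by a leaf. This is impossible since $\cT'\neq\varnothing$.

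It follows that the probability that $\cT'$ meets the interior of a box tends to one as its cross-ratio tends to one. We apply this to $h_tQ$ when $\chi_\infty=1$, and to $h_tQ^\perp$ when $\chi_\infty=0$. For every box $Q$ we obtain
$$\mathbf 1\{h_t^{-1}\cT'\cap Q\neq\varnothing\}\to\mathbf 1\{\cT\cap Q\neq\varnothing\}\quad\text{in probability.}$$
The joint laws of such indicators determine the law of a random closed set. So if $h_t^{-1}\cT'$ has the law of $\cT'$ for all $t$, this is the law of $\cT$. \qed

\section{Proof of Theorem~\ref{thm:weld}}\label{sec:weld}

\noindent\underline{{\it The area identity.}}
For a welding $(f,g)$ and $\zeta\in D$, put
$$\widetilde a(\zeta):=\frac{r(\zeta)^2}{\pi}\int_{D^*}\frac{\dd^2w}{|w-\zeta|^4}.$$
We have $\int_{\D^*}|f_t'-1|^2\dd^2z=\pi(1-a_t)$. Integrating (\ref{isometry}) over $\D^*$ and substituting $w=f_s(z)$, we get
\begin{equation}\label{leak}
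1-\E[a_t]=\frac12\int_0^t\E\Big[\frac1\pi\int_{D_s}\widetilde a_s(\zeta)\,\dd^2\zeta\Big]\dd s .
\end{equation}

For $h\in\cH$ with a unique welding, let $a(h):=\operatorname{Area}(D)/\pi$ and $q(h):=|g'(0)|$. For $m\in G$, the welding of $mh$ is $(f,g\circ m^{-1})$. Hence $a(mh)=a(h)$ and $q(mh)=r(g(m^{-1}0))$. By the normalisation of the Haar measure,
\begin{equation}\label{fibre}
\int_Gq(mh)^2\,\psi(g(m^{-1}0))\,\dd m=\frac1\pi\int_D\psi(\zeta)\,\dd^2\zeta
\qquad\text{for }\psi\geqslant0 .
\end{equation}
Up to a common additive constant, the welding of $h^{-1}$ consists of the complex conjugates of
$$\frac{g'(0)}{g(1/\bar z)-g(0)}\quad(z\in\D^*)\qquad\text{and}\qquad
\frac{g'(0)}{f(1/\bar z)-g(0)}\quad(z\in\D).$$
Therefore $q(h^{-1})=q(h)$ and $a(h^{-1})=\widetilde a(g(0))$.

Now take $\Psi(h):=q(h)^2a(h^{-1})$. We use (\ref{fibre}) first for $h$ with $\psi=\widetilde a$, and then for $h^{-1}$ with $\psi=1$:
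\begin{align*}
\int_G\Psi(mh)\,\dd m&=\frac1\pi\int_D\widetilde a(\zeta)\,\dd^2\zeta,\\
\int_G\Psi(hm)\,\dd m&=a(h^{-1})\int_Gq(m^{-1}h^{-1})^2\,\dd m=a(h^{-1})^2 .
\end{align*}
By Corollary~\ref{cor:mtp}, the expectation on the right of (\ref{leak}) equals $\E[a(h_s^{-1})^2]=\E[a_s^2]$. This is the identity in (i). By Jensen's inequality, $1/\E[a_t]$ has derivative at least $\frac12$, which gives the bound.

\medskip\noindent\underline{{\it The limit.}}
Each $b_n(t)$ is a bounded martingale, and so converges almost surely to some $b_n(\infty)$. The normalised univalent functions on $\D^*$ form a compact family, so these are the coefficients of a univalent function $f_\infty$. For every $t$,
$$1\geqslant\E\sum_nn|b_n(\infty)|^2\geqslant\E\sum_nn|b_n(t)|^2=1-\E[a_t].$$
By (i) and the area theorem, $\sum n|b_n(\infty)|^2=1$ almost surely, i.e.\ $f_\infty$ omits a set of area zero. The vectors $(\sqrt n\,b_n(t))_n$ lie in the unit ball of $\ell_2$ and converge weakly to a unit vector. Hence they converge in norm.

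When the omitted set has area zero, Grunsky's inequality is an equality \cite[Chapter~3]{Po}. So $Z_\infty$ is an isometry, and since its matrix is symmetric, it is unitary. The Grunsky coefficients are polynomials in the $b_n$, so the contractions $Z_t$ and $Z_t^*$ converge weakly to $Z_\infty$ and $Z_\infty^*$. As the limits are isometries, the convergence is strong. The formula
$$\mathcal{P}_t=\begin{pmatrix}1\\ Z_t\end{pmatrix}(1+Z_t^*Z_t)^{-1}\begin{pmatrix}1&Z_t^*\end{pmatrix}$$
completes the proof of (ii).

\medskip\noindent\underline{{\it Pinching.}}
The integrand in (iii) is $\cF_t$-measurable. By Theorem~\ref{thm:lam}--(i), we may replace $\Lambda$ by $\e^{-t}\cL_t$ under the expectation. Since $f_t=g_t\circ h_t$ on $S^1$, Douglas' formula gives
\begin{align*}
\int_{\cG}|f_t(\e^{ix})-f_t(\e^{iy})|^2\,\dd\cL_t
&=\int_{\cG}|g_t(\e^{ix})-g_t(\e^{iy})|^2\,\dd\cL\\
&=2\pi\int_{\D}|g_t'|^2\,\dd^2z=2\pi^2a_t .
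\end{align*}
This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:hol}}\label{sec:hol}

\noindent\underline{{\it Upper bounds.}}
Divide $S^1$ into $\lceil\e^n\rceil$ equal arcs $I$. By Proposition~\ref{prop:exp}, $\E\,\e^{-p(t)\ell_I(t)}\leqslant C\e^{-p_0n}$. Markov's inequality and (\ref{ode}) give
\begin{equation}\label{ld}
\begin{split}
\Pb(\ell_I(t)\leqslant\alpha n)&\leqslant C\e^{-J(\alpha)n}\qquad\text{if }0<\alpha<\e^t,\\
\Pb(\ell_I(t)\geqslant\alpha n)&\leqslant C\e^{-J(\alpha)n}\qquad\text{if }\alpha>\e^t.
\end{split}
\end{equation}
Let $0<\alpha'<\alpha_-$ and $\alpha''>\alpha_+$, so that $J>1$ at both values. Almost surely, for all large $n$, every arc satisfies $\alpha'n<\ell_I(t)<\alpha''n$. Hence $h_t$ is H\"older of order $\alpha'$, and $h_t^{-1}$ of order $1/\alpha''$. As $1/\alpha_+=\alpha_-$, this is the positive half of (i).

If $x\in E_\alpha$, the arcs $I$ containing $x$ satisfy $\ell_I(t)/n\to\alpha$. Let $\alpha'$ lie strictly between $\alpha$ and $\e^t$. For all large $n$, the point $x$ then lies in an arc for which the event in (\ref{ld}) occurs with $\alpha'$ in place of $\alpha$. The expected number of such arcs is $O(\e^{(1-J(\alpha'))n})$. Letting $\alpha'\to\alpha$, we get $\dim_{\mathrm H}E_\alpha\leqslant1-J(\alpha)$ for $\alpha\in(\alpha_-,\alpha_+)$. For $\alpha=\e^t$ this bound is trivial.

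\medskip\noindent\underline{{\it The first moment.}}
Fix $\alpha\in(\alpha_-,\alpha_+)$ and put $I_n^x:=[x-\e^{-n},x+\e^{-n}]$. Let $Y_n^x$ be the stochastic exponential of Proposition~\ref{prop:exp} for $S=\ell_{I_n^x}$, at time $t$, and let $\Pb_n^x:=Y_n^x\cdot\Pb$.

Let $K\supset I_n^x$ be an arc. By Girsanov's theorem and Proposition~\ref{prop:arcs}, the drift of $\ell_K$ under $\Pb_n^x$ is $(1-2p)\ell_K+O(1)$. By (\ref{ode}), the process $X_K:=\ell_K/\beta\geqslant0$ then has bounded drift, and $\dd\langle X_K\rangle\leqslant C(1+X_K)\,\dd s$.

To justify the change of measure, first stop when $X_{I_n^x}$ reaches a level $N$. The brackets are then bounded. Under the resulting measure, the bounded drift shows that the level is reached before time $t$ with probability $O(1/N)$, for fixed $n$. Hence $\E Y_n^x=1$.

For $k\leqslant n$, consider the two arcs
\begin{equation}\label{arcs}
[x-\e^{-n},x+\e^{-k}]\qquad\text{and}\qquad[x-\e^{-k},x+\e^{-n}].
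\end{equation}
For each such arc $K$ we have $X_K(0)=k+O(1)$. Until $|X_K-k|$ reaches $k^{2/3}$, the quadratic variation of $X_K$ on $[0,t]$ is $O(k)$. The exponential martingale inequality gives
$$\Pb_n^x\Big(\sup_{s\leqslant t}|X_K(s)-k|>k^{2/3}\Big)\leqslant C\exp(-ck^{1/3}).$$
Let $A_n^x$ be the event that $\sup_{s\leqslant t}|X_K(s)-k|\leqslant k^{2/3}$ for both arcs (\ref{arcs}) and all $k_0\leqslant k\leqslant n$. Choose $k_0$ so large that $\Pb_n^x(A_n^x)\geqslant\frac12$, and that on $A_n^x$ the images of these arcs stay shorter than $\pi$ up to time $t$.

On an arc $U$ of length $\e^{-k_0}/3$, define for $n>k_0$
$$\nu_n(\dd x):=Y_n^x\,\mathbf 1_{A_n^x}\,\dd x .$$
Then $\E\,\nu_n(U)\geqslant|U|/2$.

\medskip\noindent\underline{{\it The second moment.}}
Let $x<y$ in $U$, and put $K:=[x-\e^{-n},y+\e^{-n}]$. Define $k\in[k_0,n-1]$ by $\e^{-k-1}<y-x+\e^{-n}\leqslant\e^{-k}$. Then $K$ is nested between two of the arcs (\ref{arcs}). So on $A_n^x$ we have $|h_s(K)|<\pi$ for $s\leqslant t$, and $\ell_K(t)=\alpha k+O(k^{2/3})$.

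Consider
$$S:=\ell_{I_n^x}+\ell_{I_n^y}-\ell_K,\qquad S_0=2n-k+O(1).$$
Until $|h_s(K)|$ reaches $\pi$, Proposition~\ref{prop:arcs} shows that any two of the three processes on the right have covariation rate $2\ell_K+O(1)$. Up to $O(1)$, the drift of $S$ is therefore $S$, and its quadratic variation rate is
$$2\ell_{I_n^x}+2\ell_{I_n^y}+2\ell_K+4\ell_K-4\ell_K-4\ell_K=2S .$$
So Proposition~\ref{prop:exp} applies to $S$. Since $Y_n^xY_n^y\leqslant C\e^{2p_0n}\e^{-p(t)S_t}\e^{-p(t)\ell_K(t)}$, we obtain for every $\varepsilon>0$
$$
\E[Y_n^xY_n^y;A_n^x]\leqslant C\exp\big(p_0k-\alpha p(t)k+Ck^{2/3}\big)\leqslant C_\varepsilon|x-y|^{-J(\alpha)-\varepsilon}.
$$
Consequently, for $0\leqslant\gamma<1-J(\alpha)$,
$$\sup_n\E\iint|x-y|^{-\gamma}\,\nu_n(\dd x)\,\nu_n(\dd y)<\infty .$$

\medskip\noindent\underline{{\it Conclusion.}}
Fix such a $\gamma>0$. By the Paley-Zygmund and Markov inequalities, the following event has probability bounded below uniformly in $n$: the measure $\nu_n$ has mass at least $|U|/4$ and $\gamma$-energy at most a large constant. So with positive probability it occurs for infinitely many $n$. A subsequence of $(\nu_n)$ then converges weakly to a non-zero measure $\nu$ of finite $\gamma$-energy.

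Every $x$ in the support of $\nu$ is a limit of points $x_n$ for which $A_n^{x_n}$ occurs. By continuity of $h_t$, we have $|\ell_K(t)/\alpha-k|\leqslant k^{2/3}$ for $K=[x,x+\e^{-k}]$ and $K=[x-\e^{-k},x]$, for all $k\geqslant k_0$. Hence $x\in E_\alpha$.

The set of homeomorphisms for which $E_\alpha$ carries a non-zero measure of finite $\gamma$-energy is analytic, and invariant under $G$ on both sides. By Proposition~\ref{prop:inv}--(ii), it has probability one. Frostman's criterion gives $\dim_{\mathrm H}E_\alpha\geqslant\gamma$, which proves (ii).

In particular, $E_\alpha$ is almost surely non-empty for all rational $\alpha\in(\alpha_-,\alpha_+)$. Taking $\alpha$ close to $\alpha_-$ and to $\alpha_+$ gives the negative half of (i), for $h_t$ and for $h_t^{-1}$ respectively. \qed

\appendix
\section{Proof of Proposition~\ref{prop:weld}}\label{app}

\subsection{The smooth flows}

A smooth diffeomorphism has a unique welding, which depends smoothly on it, so It\^o's formula applies to the weldings of $h^N_t$; cf.~\cite{KY,AMT10}. Let $X_n$ be the derivative for left composition along the vector field $\e^{inx}\partial_x$, extended by complex linearity. Differentiating $f=g\circ h$ and applying Cauchy's formula, we find
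$$
X_nf(z)=\frac1{2\pi}\oint_{S^1}\frac{\xi^{n+1}g'(\xi)^2}{f(z)-g(\xi)}\,\dd\xi,\qquad|z|>1 .
$$
For $n\geqslant0$ this vanishes, and $X_ng(z)=-iz^{n+1}g'(z)$ is one of the vector fields of the controlled Loewner-Kufarev equation in \cite{AF}. Since $[X_n,X_{-n}]$ is a multiple of $X_0$, the operator $X_nX_{-n}+X_{-n}X_n$ annihilates $f(z)$. The generator of $h^N$ is a linear combination of these operators. Therefore
\begin{equation}\label{fsde}
\dd f^N_t(z)=i\sum_{n=2}^N\frac{c_n(f^N_t(z))}{\sqrt{2(n^3-n)}}\,(\dd B^n_t+i\,\dd\widetilde B^n_t),
\end{equation}
where, with $g=g^N_t$, the coefficients are defined by $g'(\xi)^2/(w-g(\xi))=\sum_{n\geqslant2}c_n(w)\xi^{n-2}$.

Let $\psi$ be holomorphic on $D$, and write $\psi(g(\xi))g'(\xi)^2=\sum_{n\geqslant2}\psi_n\xi^{n-2}$. Since $\int_\D|\xi|^{2n-4}(1-|\xi|^2)^2\dd^2\xi=2\pi/(n^3-n)$, Parseval's identity reads
\begin{equation}\label{pars}
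\sum_{n\geqslant2}\frac{|\psi_n|^2}{n^3-n}=\frac1{2\pi}\int_D|\psi(\zeta)|^2\,r(\zeta)^2\,\dd^2\zeta .
\end{equation}

\subsection{A uniform H\"older estimate}

Let $z\neq z'$ lie in the annulus $\Omega:=\{1<|z|\leqslant2\}$, and put $w:=f^N_t(z)$, $w':=f^N_t(z')$. The normalisation of $f$ gives $|w|,|w'|\leqslant4$ and $D\subset\{|\zeta|\leqslant2\}$. So $\delta_t:=|w-w'|/16\leqslant\frac12$.

By (\ref{fsde}), $M:=-\log\delta$ is a local martingale. Koebe's theorem gives $r(\zeta)\leqslant4\min(|w-\zeta|,|w'-\zeta|)$. Applying (\ref{pars}) to $\psi(\zeta)=(w-\zeta)^{-1}(w'-\zeta)^{-1}$, we get
$$
\frac{\dd\langle M\rangle}{\dd t}\leqslant C\int_{|\zeta|\leqslant2}\frac{\dd^2\zeta}{\max(|w-\zeta|,|w'-\zeta|)^2}\leqslant2\kappa M
$$
for an absolute constant $\kappa$.

Let $\theta(s):=(\frac14-\kappa s)^{-1}$ and $s_0:=1/(8\kappa)$. Then $\dot\theta=\kappa\theta^2$, and $\theta$ increases from $4$ to $8$ on $[0,s_0]$. By It\^o's formula, $s\mapsto\delta_{t+s}^{\theta(s)}$ is a supermartingale. The maximal inequality gives, for $0<\eta<1$,
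$$
\Pb\Big(\sup_{s\leqslant s_0}\delta_{t+s}\geqslant\eta^{1/8}\,\Big|\,\cF_t\Big)\leqslant\eta^3\qquad\text{on }\{\delta_t\leqslant\eta\}.
$$

Given $\cF_t$, take maximal $2^{-j}$-separated subsets of the bounded planar set $f_t^N(\Omega)$. Among the points of levels $j$ and $j+1$ there are $O(4^j)$ pairs at distance $O(2^{-j})$. Each pair violates the above bound, with $\eta$ of order $2^{-j}$, with probability $O(8^{-j})$. By chaining, the mappings $f^N_{t+s}\circ(f^N_t)^{-1}$, $s\leqslant s_0$, are H\"older of order $\frac18$ on $f_t^N(\Omega)$, with a common constant whose law is tight in $N$.

Composing these mappings, we see that the $f_t^N$, $t\leqslant T$, are H\"older on $\Omega$ of order $8^{-\lceil T/s_0\rceil}$. Their common constant $C_N$ is again tight in $N$.

\subsection{Passage to the limit}

We first show the following deterministic fact. Suppose that $h_j\to h$ in $\cH$, and that the $h_j$ have weldings $(f_j,g_j)$ with $f_j$ uniformly H\"older on $\Omega$. Then $h$ has a unique welding, its curve has area zero, and $(f_j,g_j)$ converges to it uniformly.

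Along a subsequence, $f_j\to f$ uniformly. On $S^1$ we have $g_j=f_j\circ h_j^{-1}$, so $g_j\to g$ uniformly by the maximum principle. The function $f$ is univalent on $\D^*$, and hence is not constant on any arc of $S^1$. So $g$ is non-constant, and thus univalent on $\D$.

Extend $h_j$ radially to $\D$, and glue $f_j$ to $g_j\circ h_j$. This gives homeomorphisms of the sphere which converge uniformly, so their limit has connected fibres. A point off $S^1$ is isolated in its fibre, and no fibre contains an arc of $S^1$. Hence the limit is injective, and $(f,g)$ is a welding of $h$.

By Jones and Smirnov~\cite{JS}, the boundary of a domain with a H\"older continuous Riemann mapping is removable for conformal homeomorphisms of the sphere. In particular it has area zero. Removability makes the welding unique, so the whole sequence converges.

Now pass to a subsequence along which $h^N\to h$ almost surely. By tightness, $\liminf C_N<\infty$ almost surely. The fact above gives existence, uniqueness and zero area for all $t\leqslant T$, and continuity in $t$. It also gives $(f^N_t,g^N_t)\to(f_t,g_t)$ uniformly, in probability. For fixed $|z|>1$, the martingales $f^N_t(z)$ and $(f^N_t)'(z)$ are uniformly bounded, so their limits are martingales.

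Finally, differentiate (\ref{fsde}) in $z$. It\^o's isometry gives
$$
\E|(f^N_t)'(z)-1|^2=\E\int_0^t|(f^N_s)'(z)|^2\sum_{n=2}^N\frac{|c_n'(f^N_s(z))|^2}{n^3-n}\,\dd s .
$$
Each term of the sum converges in probability as $N\to\infty$. The sum is at most the integral in (\ref{pars}) for $D^N_s$, with $\psi(\zeta)=(f^N_s(z)-\zeta)^{-2}$. By Koebe's theorem this integral is bounded in terms of $z$. It converges to the corresponding integral for $D_s$, because the conformal radii, extended by zero, converge pointwise. Hence the sum has the same limit, and (\ref{isometry}) follows by dominated convergence. \qed

\begin{thebibliography}{99}

\bibitem{AMT04} H.~Airault, P.~Malliavin and A.~Thalmaier, Canonical Brownian motion on the space of univalent functions and resolution of Beltrami equations by a continuity method along stochastic flows, {\it J. Math. Pures Appl.} {\bf 83} (2004).

\bibitem{AMT10} H.~Airault, P.~Malliavin and A.~Thalmaier, Brownian measures on Jordan-Virasoro curves associated to the Weil-Petersson metric, {\it J. Funct. Anal.} {\bf 259} (2010), 3037--3079.

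\bibitem{AR} H.~Airault and J.~Ren, Modulus of continuity of the canonic Brownian motion ``on'' the group of diffeomorphisms of the circle, {\it J. Funct. Anal.} {\bf 196} (2002).

\bibitem{AF} T.~Amaba and R.~Friedrich, Modulus of continuity of controlled Loewner-Kufarev equations and random matrices, arXiv preprint (2018).

\bibitem{BeSc} I.~Benjamini and O.~Schramm, Percolation in the hyperbolic plane, {\it J. Amer. Math. Soc.} {\bf 14} (2001).

\bibitem{Ber} N.~Berestycki, An elementary approach to Gaussian multiplicative chaos, {\it Electron. Commun. Probab.} {\bf 22} (2017).

\bibitem{Bo} F.~Bonahon, The geometry of Teichm\"uller space via geodesic currents, {\it Invent. Math.} {\bf 92} (1988).

\bibitem{BoSa} F.~Bonahon and D.~\v{S}ari\'c, A Thurston boundary for infinite-dimensional Teichm\"uller spaces, arXiv:1805.05997.

\bibitem{Br} M.~Bridgeman, Orthospectra of geodesic laminations and dilogarithm identities on moduli space, {\it Geom. Topol.} {\bf 15} (2011).

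\bibitem{Cai} C.~Cai, The canonical SLE-reversible Weil-Petersson response diffusion, arXiv:2610.00407.

\bibitem{CW} N.~Curien and W.~Werner, The Markovian hyperbolic triangulation, {\it J. Eur. Math. Soc.} {\bf 15} (2013); arXiv:1105.5089.

\bibitem{Fa} S.~Fang, Canonical Brownian motion on the diffeomorphism group of the circle, {\it J. Funct. Anal.} {\bf 196} (2002).

\bibitem{JS} P.~W.~Jones and S.~K.~Smirnov, Removability theorems for Sobolev functions and quasiconformal maps, {\it Ark. Mat.} {\bf 38} (2000).

\bibitem{KM} V.~A.~Kaimanovich and H.~Masur, The Poisson boundary of the mapping class group, {\it Invent. Math.} {\bf 125} (1996).

\bibitem{KY} A.~A.~Kirillov and D.~V.~Yuriev, Representations of the Virasoro algebra by the orbit method, {\it J. Geom. Phys.} {\bf 5} (1988).

\bibitem{Ma} P.~Malliavin, The canonic diffusion above the diffeomorphism group of the circle, {\it C. R. Acad. Sci. Paris S\'er. I Math.} {\bf 329} (1999).

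\bibitem{Po} Ch.~Pommerenke, {\it Univalent Functions}, Vandenhoeck \& Ruprecht, G\"ottingen, 1975.

\bibitem{Zi} R.~J.~Zimmer, {\it Ergodic Theory and Semisimple Groups}, Birkh\"auser, Basel, 1984.

\end{thebibliography}

\end{document}
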